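# The Limit of High-Dimensional MVDR Beamforming under Heavy-Tailed Noise and Unstructured Interference of Sublinear Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the smallest output power of a distortionless beamformer when the numbers of sensors $N$ and snapshots grow proportionally. The noise is elliptical, and there are $o(N)$ Gaussian sources whose covariance has bounded norm. The limit is obtained from an operator fixed-point iteration. A subspace algorithm attains it using only the snapshots, the look vector and the noise level. For compound-Gaussian noise with i.i.d. textures and uniformly oriented interference, no beamformer does better. For finitely many distinct detectable spikes, at least two of which overlap the look vector, the limit is strictly below the power of the optimally shrunk Maronna beamformer of Yang, Chai and Ma. Unless the look vector is asymptotically an eigenvector of the covariance, the limit equals the known-covariance optimum exactly when the inverse texture has infinite mean.

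## 1. Introduction

The minimum variance distortionless response (MVDR) beamformer [2] requires the covariance matrix of the array, which has to be learned from snapshots. Learning it is costly when the snapshots are about as numerous as the sensors, and impulsive noise adds to the difficulty.

Yang, McKay and Couillet [3] optimized the leading eigenvalues of the sample covariance matrix for MVDR output power. Yang, Chai and Ma [1] carried this design over to Maronna's scatter estimator and heavy-tailed noise, using the spiked analysis of [4]. Their result is optimal within a family that has one parameter per spike. It requires a fixed number of distinct spikes, all separated from the noise spectrum.

Related work enlarges this family in several ways. Hong et al. [5] found the best snapshot weights for principal component analysis (PCA). Seong, Hong and Jung [6] optimally combine spike eigenvectors with a known target subspace. In regression, optimal spectral filters are derived in [7] and learned from data in [8]. Each of these results is optimal within a prescribed class.

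Bounds over all estimators are available for low-rank matrix estimation [9], including rank-one heteroskedastic models [10, 11] and symmetric models of slowly growing rank [12]. For beamforming, Cheng, Chen and Song [13] prove such a bound at fixed array size. To our knowledge, none of these works gives the optimal output power in the model of [1].

This paper finds that power and a beamformer that attains it. The number of sources may be unknown and as large as $o(N)$. Spikes must be bounded, but may be repeated or undetectable, and $N$ may exceed the number of snapshots. The matching lower bound holds for compound-Gaussian noise. It applies to designs that, like those of [1, 3], know nothing about the array manifold except the look vector.

Several tools are borrowed. The algorithm is a form of approximate message passing [14, 15], with matrix versions of the weights of [5]. Like the multistage Wiener filter [16], it grows a subspace from the look vector. Its analysis uses the Wick expansion and creation operators of free probability [17]. The lower bound uses the cavity method with vanishing side information [9, 18]. The main new step is a uniqueness theorem for an infinite-dimensional fixed point, which makes the two bounds meet at every sublinear rank.

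## 2. Background

### 2.1. Array model and oracle beamformer

Following [1], the snapshots are
$$
\mathbf x_j=\sigma\big(\mathbf K_N^{1/2}\mathbf z_j+\sqrt{\tau_j}\,\mathbf o_j\big)\in\mathbb C^N,\qquad j=1,\dots,n. \tag{1}
$$
Here $\mathbf z_j\sim\mathcal{CN}(0,\mathbf I)$, and $\mathbf o_j$ is uniform on the sphere of radius $\sqrt N$. These vectors are independent of each other and of the textures $\tau_j\ge0$. The normalized source covariance has eigendecomposition $\mathbf K_N=\sum_{i=1}^m t_i\mathbf v_i\mathbf v_i^H$.

Let $\mathbf a$ be the known unit look vector. A beamformer is a vector $\mathbf h$ with $\mathbf a^H\mathbf h=1$, and its normalized output power is
$$
\rho(\mathbf h)=\mathbf h^H(\mathbf I+\mathbf K_N)\mathbf h .
$$
Let $\mu_N$ be the spectral measure of $\mathbf K_N$ at $\mathbf a$. It puts mass $k_i=|\mathbf v_i^H\mathbf a|^2$ at $t_i$ and any remaining mass at $0$. The oracle that knows $\mathbf K_N$ has power $\big(\int(1+t)^{-1}\mu_N(dt)\big)^{-1}$.

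### 2.2. Spiked shrinkage of Maronna's estimator

The beamformers of [1] are proportional to $(\mathbf I+\sum_{i\le m}w_i\mathbf u_i\mathbf u_i^H)\mathbf a$, where the $\mathbf u_i$ are the leading eigenvectors of Maronna's estimator. Theorem 1 of [1] gives the limiting power
$$
\bar\rho(\mathbf w)=\frac{1+\sum_i(2w_i+w_i^2)s_ik_i+\sum_it_ik_i(1+w_is_i)^2}{\big(1+\sum_iw_is_ik_i\big)^2}, \tag{2}
$$
where $s_i=\lim|\mathbf u_i^H\mathbf v_i|^2$. Theorems 2 and 3 of [1] minimize (2) and estimate the minimizer. The overlaps $s_i$ come from [4, Theorem 2], which requires spikes above a detectability threshold and, among other conditions, $\lim N/n<1$.

## 3. Optimal High-Dimensional Beamformer Design

### 3.1. The deterministic limit $\rho^*$

**Assumption 1.**

a. Almost surely, $\frac1n\sum_j\delta_{\tau_j}$ converges weakly to a law $\nu$ on $[0,\infty)$ with mean one.

b. $c_N=N/n\to c\in(0,\infty)$.

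c. $m=o(N)$, $\|\mathbf K_N\|\le\bar t$ for a constant $\bar t>0$, and $\mu_N\to\mu$ weakly.

Put
$$
\mathcal I=\int\tau^{-1}\nu(d\tau)\in[1,\infty],\qquad \rho_{\min}=\Big(\int\frac{\mu(dt)}{1+t}\Big)^{-1}.
$$
On $\mathcal K=L^2(\mu)$, let $T$ be multiplication by $t$, let $e$ be the constant function $1$, and let $P=I-ee^*$. The pair $(T,e)$ is the limit of $(\mathbf K_N,\mathbf a)$. We write $Y[x]=\langle x,Yx\rangle$ and order operators by their quadratic forms.

Let $\psi(x)=x/(1+x)$. For bounded $Y\ge0$, define
$$
\Lambda(Y)=ee^*+\psi(PYP),\quad\text{so that}\quad \Lambda(Y)[x]=\min_{p\perp e}\big(\|x-p\|^2+Y[p]\big). \tag{3}
$$
For $\varepsilon>0$, and also for $\varepsilon=0$ if $\mathcal I<\infty$, define
$$
f_\varepsilon(x)=\frac1c\int\frac{x\,\nu(d\tau)}{(\tau+\varepsilon)(\tau+\varepsilon+x)},\qquad
\Phi_\varepsilon(Q)=\Lambda\Big(T^{1/2}f_\varepsilon\big(T^{1/2}QT^{1/2}\big)T^{1/2}\Big).
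$$
Finally, for $Q\ge ee^*$, let
$$
\mathcal R(Q)=\Big(1-(I+T^{1/2}QT^{1/2})^{-1}[T^{1/2}e]\Big)^{-1}.
$$

The operator $Q$ describes how much of the source space a given subspace captures, and $\mathcal R(Q)$ is the least power in that subspace. Precisely, suppose that $C$ maps a Hilbert space into $\mathcal K$ and that $Cv=e$ for a unit vector $v$. Woodbury's identity gives
$$
\min_{\langle v,h\rangle=1}\big(\|h\|^2+T[Ch]\big)=\frac1{(I+C^*TC)^{-1}[v]}=\mathcal R(CC^*). \tag{4}
$$

The functions $x/(d+x)$, $d>0$, are operator monotone and operator concave [19]. Hence $\Phi_\varepsilon$ is increasing and concave in $Q$. It is also decreasing in $\varepsilon$, with values between $ee^*$ and $I$. The function $\mathcal R$ is decreasing, convex and at most $1+\bar t$, and $\mathcal R(I)=\rho_{\min}$. Both maps are continuous on bounded sets in the strong operator topology.

The $\ell$-fold iterates $Q_\ell=\Phi_{1/\ell}^{\ell}(ee^*)$ therefore increase to a strong limit, and we set
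$$
Q^*=\lim_{\ell\to\infty}Q_\ell,\qquad \rho^*=\mathcal R(Q^*).
$$

**Theorem 1 (Fixed Point and Oracle Criterion).** *Let Assumption 1 hold. If $\mathcal I<\infty$, then $Q^*$ is the only positive semidefinite solution of $Q=\Phi_0(Q)$, and $\Phi_0^r(I)\downarrow Q^*$ as $r\to\infty$. If $\mathcal I=\infty$, then $Q^*=I$. When $\mu$ is not a point mass,*
$$
\rho^*=\rho_{\min}\iff\mathcal I=\infty .
$$

*Proof:* Appendix A.

### 3.2. Sample-based subspace iteration and proposed algorithm

Divide the snapshots by $\sigma$. Fix an integer $\ell\ge1$, and set
$$
\varepsilon=1/\ell,\qquad \hat\tau_j=\|\mathbf x_j\|^2/N,\qquad d_j=\hat\tau_j+\varepsilon,\qquad \vartheta_j=\hat\tau_j/d_j .
$$
Let $\mathbf X$ have columns $\mathbf x_j/\sqrt{nd_j}$, and let $\boldsymbol\Theta=\operatorname{diag}(\vartheta_j)$. Starting from $\mathbf E_0=\mathbf a$ and $\mathbf Y_0=\mathbf X^H\mathbf a$, compute
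$$
\begin{aligned}
\mathbf G_r&=\Big(\tfrac1n\textstyle\sum_jd_j^{-1}\Big)^{-1}\Big[\mathbf Y_r^H\mathbf Y_r-\tfrac1n\textstyle\sum_j\vartheta_j\mathbf I\Big]_+,\\
(\mathbf R_r)_{j,:}&=(\mathbf Y_r)_{j,:}\,(\mathbf G_r+d_j\mathbf I)^{-1},\\
\mathbf Z_r&=(\mathbf I-\mathbf a\mathbf a^H)\Big(\mathbf X\mathbf R_r-\mathbf E_r\,\tfrac1n\textstyle\sum_j\vartheta_j(\mathbf G_r+d_j\mathbf I)^{-1}\Big),\\
\mathbf E_{r+1}&=\big[\mathbf a,\ \mathbf Z_r(\mathbf Z_r^H\mathbf Z_r)^{-1/2}\big],\\
\mathbf Y_{r+1}&=\big[\mathbf X^H\mathbf a,\ (\mathbf X^H\mathbf Z_r-c_N\boldsymbol\Theta\mathbf R_r)(\mathbf Z_r^H\mathbf Z_r)^{-1/2}\big],
\end{aligned} \tag{5}
$$
where $[\cdot]_+$ is the positive part of a Hermitian matrix.

The $r+1$ columns of $\mathbf E_r$ are orthonormal, and $\mathbf G_r$ estimates $\mathbf E_r^H\mathbf K_N\mathbf E_r$. The terms subtracted in $\mathbf Z_r$ and $\mathbf Y_{r+1}$ cancel the bias caused by reusing the snapshots. With $\mathbf i$ the first coordinate vector, put
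$$
\hat{\mathbf h}_\ell=\frac{\mathbf E_\ell(\mathbf I+\mathbf G_\ell)^{-1}\mathbf i}{\mathbf i^T(\mathbf I+\mathbf G_\ell)^{-1}\mathbf i}. \tag{6}
$$
If some $\mathbf Z_r^H\mathbf Z_r$ is singular, put $\hat{\mathbf h}_\ell=\mathbf a$.

> **Algorithm 1: Texture-Weighted Subspace MVDR Beamformer**
>
> 1. Hold out a uniformly random set $\mathcal J$ of $\lceil\sqrt n\rceil$ snapshots.
> 2. From the other snapshots, compute $\hat{\mathbf h}_\ell$ for $\ell=1,\dots,\lceil\log n\rceil$.
> 3. Return the candidate $\hat{\mathbf h}$ that minimizes
> $$\hat\rho(\mathbf h)=\|\mathbf h\|^2+\frac{\sum_{j\in\mathcal J}(1+\hat\tau_j)^{-1}\big(|\mathbf h^H\mathbf x_j|^2-\hat\tau_j\|\mathbf h\|^2\big)}{\sum_{j\in\mathcal J}(1+\hat\tau_j)^{-1}} .$$

The cost is $O(Nn\log^3n)$ arithmetic operations. The algorithm does not use $m$, $\mu$ or $\nu$.

**Theorem 2 (Achievable Output Power).** *Under Assumption 1, almost surely, $\limsup\rho(\hat{\mathbf h}_\ell)\le\mathcal R(Q_\ell)$ for every fixed $\ell$, and Algorithm 1 satisfies*
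$$
\limsup\rho(\hat{\mathbf h})\le\rho^* .
$$
*The same holds if $\sigma$ is replaced by a strongly consistent estimate computed from the snapshots outside $\mathcal J$.*

*Proof:* Appendix B.

For i.i.d. textures, the average of $\|\mathbf x_j\|^2/N$ over those snapshots is such an estimate of $\sigma^2$.

### 3.3. Optimality and gain over spiked shrinkage

Consider compound-Gaussian noise $\sqrt{\tau_j}\,\mathbf g_j$, with $\mathbf g_j\sim\mathcal{CN}(0,\mathbf I)$ and $\tau_j$ i.i.d. of law $\nu$. This is the case of (1) with textures $\tau_j\|\mathbf g_j\|^2/N$, and it satisfies Assumption 1a.

**Theorem 3 (Lower Bound for All Beamformers).** *Let Assumption 1 hold with this noise. Replace $\mathbf K_N$, in the data and in $\rho$, by $\mathbf O\mathbf K_N\mathbf O^H$, where $\mathbf O$ is unobserved and uniform among the unitary matrices fixing $\mathbf a$. Let $\mathbf h_N$ be any beamformer, possibly randomized, computed from the snapshots, the textures, $\sigma$, $\nu$ and the unrotated $\mathbf K_N$. Then, for every $\delta>0$,*
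$$
\mathbb P\big(\rho(\mathbf h_N)\le\rho^*-\delta\big)\to0 .
$$

*Proof:* Appendix C.

Thus $\rho^*$ cannot be lowered in Theorem 2, even if every $t_i$, $k_i$ and $\tau_j$ is supplied. If a beamformer commutes with the rotations $\mathbf O$, the law of its power does not depend on $\mathbf O$, so the bound holds for $\mathbf K_N$ itself. This covers diagonal loading, the designs of [1, 3] and Algorithm 1. In particular, $\rho(\hat{\mathbf h})\to\rho^*$ in probability for this noise.

**Theorem 4 (Strict Gain).** *Let $\mu=\sum_{i=1}^mk_i\delta_{t_i}$, where $m$ is fixed, the $t_i>0$ are distinct, and at least two $k_i$ are positive. Suppose that $s_i\in(0,1)$ and*
$$
(1-s_i)\,t_i^2\int\frac{\nu(d\tau)}{\tau(\tau+s_it_i)}\ge c,\qquad i=1,\dots,m. \tag{7}
$$
*Then $\rho^*<\inf_{\mathbf w}\bar\rho(\mathbf w)$. The Maronna overlaps used in [1] satisfy these conditions whenever [4, Theorem 2] applies to all the spikes.*

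*Proof:* Appendix D.

Equality in (7) defines the overlap of optimally weighted PCA [5]. The gain therefore remains strict even if these best overlaps replace those of Maronna's estimator in (2).

Some hypothesis on $\mu$ is needed. If $\mu$ is a point mass, then $\mathbf h=\mathbf a$ already reaches $\rho_{\min}$. This happens for a uniform linear array with finitely many fixed, distinct angles. The gain concerns interferers whose correlation with $\mathbf a$ persists, such as those within the main lobe.

## 4. Numerical Examples

The values below are evaluations of the limiting formulas. No Monte Carlo experiments are reported.

### 4.1. Output power with one interferer

Let $\mu=k_1\delta_{t_1}+k_2\delta_{t_2}$, and put $A=k_1t_1+k_2t_2$, $D=t_1+t_2-A$ and $\Delta=t_1t_2$. Then $Q^*=ee^*+xP$ for a scalar $x$. For $\mathcal I<\infty$, Theorem 1 reads
$$
\frac{x}{1-x}=\frac1c\int\frac{(AD-\Delta)\tau+xD(D\tau+\Delta)}{\tau\big(\tau^2+(A+xD)\tau+x\Delta\big)}\,\nu(d\tau),\qquad
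\rho^*=\frac{1+A+x(D+\Delta)}{1+xD}.
$$

### 4.2. Comparison with spiked shrinkage

Take $t_1=8$, $t_2=2$ and $k_1=k_2=c=1/2$, so that $\rho_{\min}=4.5$. In Gaussian noise, $77x^2-62x-6=0$ and $\rho^*\approx4.5295$, while $\min\bar\rho\approx4.5298$. Here the gain is very small.

Now take the texture simulated in [1], a multiple of a squared Student variable. Its density is of order $\tau^{-1/2}$ near zero, so $\mathcal I=\infty$. The power of Algorithm 1 converges to the oracle value $4.5$, while $\min\bar\rho>4.5$ by Theorem 4. For this noise, the whole limiting loss of the shrinkage design is avoidable.

## 5. Conclusion

For $o(N)$ Gaussian sources with bounded covariance in elliptical noise, a subspace iteration reaches the output power $\rho^*$. No design improves on it for compound-Gaussian noise and uniformly oriented interference. In nondegenerate scenes, the mean of the inverse texture decides whether the oracle is reached. Convergence rates, unbounded spikes and a number of sources proportional to $N$ are not treated here.

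## Appendix A. Proof of Theorem 1

Suppose first that $\mathcal I<\infty$, and write $f=f_0$. By Dini's theorem, $f_\varepsilon\to f$ uniformly on compact sets. Since $Q_\ell\le\Phi_{1/\ell}(Q_\ell)\le Q_{\ell+1}$, the limit $Q^*$ is a fixed point of $\Phi_0$. By monotonicity, any $Q\ge0$ with $\Phi_0(Q)\le Q$ dominates every $Q_\ell$, and hence $Q^*$.

We work with $B^*=T^{1/2}Q^*T^{1/2}$. It is a fixed point of the increasing concave map $F(B)=T^{1/2}\Lambda(T^{1/2}f(B)T^{1/2})T^{1/2}$, for which
$$
F(B)[z]=\min_{p\perp e}\big(\|T^{1/2}z-p\|^2+f(B)[T^{1/2}p]\big). \tag{8}
$$
Applying the minimality of $Q^*$ to $Q=\Lambda(T^{1/2}f(B)T^{1/2})$ shows that
$$
B\ge0,\ F(B)\le B\quad\Longrightarrow\quad B\ge B^*. \tag{9}
$$

The function
$$
g(x)=\frac{f(x)}x=\frac1c\int\frac{\nu(d\tau)}{\tau(\tau+x)}
$$
is operator decreasing. By Cauchy–Schwarz, $(1/g)'\ge\kappa:=c/\mathcal I$. Define $t_c\ge0$ by $t_c^2=1/g(0+)$. For $t>t_c$, let $q(t)\in(0,1)$ be the unique root of $(1-q)t^2g(qt)=1$, and let $q(t)=0$ otherwise. With $b(t)=tq(t)$, both cases give
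$$
1/g(b(t))\ge t^2-t\,b(t). \tag{10}
$$

**Step 1: for each $t_0>t_c$ there is $\eta>0$ with $B^*\ge\eta\,1_{[t_0,\infty)}(T)$.**

Choose $\beta\in(t_c^2,t_0^2)$, and then $\alpha>0$ so large that $1/g(x)\le\beta+\alpha x$ on $(0,\bar t\,]$. Then $f(x)\ge x/(\beta+\alpha x)$ on the spectrum of $B^*$, so
$$
f(B^*)[w]\ge\min_{z'}\big(\|w-z'\|^2/\alpha+B^*[z']/\beta\big).
$$
Start from any $z_0\in\mathcal K$, and alternately take the minimizers in (8) and in this inequality. This produces $p_l\perp e$ and $z_{l+1}$ with
$$
B^*[z_l]\ge\|T^{1/2}z_l-p_l\|^2+\|T^{1/2}p_l-z_{l+1}\|^2/\alpha+B^*[z_{l+1}]/\beta .
$$
Put $u_l=Tz_l-z_{l+1}$. It follows that
$$
\|u_l\|^2\le(\bar t+\alpha)\beta^lB^*[z_0],\qquad|\langle T^{1/2}e,z_l\rangle|^2\le\beta^lB^*[z_0].
$$

The series
$$
U(\zeta)=z_0-\sum_{l\ge0}\zeta^{-l-1}u_l,\qquad V(\zeta)=\sum_{l\ge0}\zeta^{-l-1}\langle T^{1/2}e,z_l\rangle
$$
are therefore analytic for $|\zeta|>\sqrt\beta$. For large $|\zeta|$, we have $(\zeta-T)\sum_l\zeta^{-l-1}z_l=U(\zeta)$. By analytic continuation,
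$$
V(\zeta)=\int\frac{\sqrt t\;U(\zeta)(t)}{\zeta-t}\,\mu(dt),\qquad|\zeta|>\sqrt\beta,\quad\zeta\notin[0,\bar t\,].
$$

Fix $r_0\in(\sqrt\beta,t_0)$, and let $\gamma(t)=z_0(t)-\sum_lt^{-l-1}u_l(t)$ for $t\ge r_0$. The part of the integral over $t<r_0$ is analytic in $|\zeta|>r_0$. Replacing $U(\zeta)(t)$ by $\gamma(t)$ in the other part changes it by a function analytic there, because
$$
\Big|\frac{\zeta^{-l-1}-t^{-l-1}}{\zeta-t}\Big|\le(l+1)r_0^{-l-2}.
$$
So the Cauchy transform of the complex measure $\sqrt t\,\gamma(t)1_{t\ge r_0}\,\mu(dt)$ extends analytically across $(r_0,\infty)$. Stieltjes inversion gives $\gamma=0$ $\mu$-almost everywhere on that interval. Consequently
$$
\|z_01_{[t_0,\infty)}\|\le\sum_lt_0^{-l-1}\|u_l\|\le\frac{\sqrt{(\bar t+\alpha)B^*[z_0]}}{t_0-\sqrt\beta},
$$
which proves the claim.

**Step 2: $B^*\ge b(T)$.**

Dropping the constraint in (3) gives $\Lambda(Y)\ge\psi(Y)$. Thus $B^*\ge\varphi(T)\ge0$ implies $B^*\ge T\psi\big(Tf(\varphi(T))\big)$.

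For $t>t_c$, the increasing map $x\mapsto t\psi(tf(x))$ lies above the diagonal on $(0,b(t))$ and below it on $(b(t),\infty)$. Its iterates from any $\eta>0$ converge to $b(t)$. Iterate from the bound in Step 1, and then let $t_0\downarrow t_c$.

**Step 3: a strict supersolution.**

Let $C=1+2\bar t/\kappa$, $\delta>0$, $v=\kappa C\delta/2$ and $B_\delta=C(B^*+\delta I)$. By (10) and the slope bound on $1/g$,
$$
1/g\big(Cb(t)+C\delta\big)\ge t^2+2v .
$$
Also $f(Cx+C\delta)\le Cf(x)+C\delta\,g(Cx+C\delta)$. Step 2 therefore gives
$$
f(B_\delta)\le Cf(B^*)+C\delta\,(T^2+2v)^{-1}.
$$
Given $z$, put $x=T^{1/2}z$, and let $p$ be the minimizer in (8) for $B^*$. Pointwise in $t$, Cauchy–Schwarz gives
$$
\frac{|p|^2}{t^2+2v}\le\frac{|x|^2}{t^2+v}+\frac{|x-p|^2}{v}.
$$
Use the same $p$ in (8) for $B_\delta$. Since $C\delta\bar t/v=C-1$,
$$
F(B_\delta)[z]\le C\|x-p\|^2+Cf(B^*)[T^{1/2}p]+\frac{C\delta\,\bar t^{\,2}}{\bar t^{\,2}+v}\|z\|^2 .
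$$
The first two terms sum to $CB^*[z]$. Hence $F(B_\delta)\le B_\delta-\eta_\delta I$ for some $\eta_\delta>0$.

**Step 4: uniqueness.**

We now use a scaling argument for concave maps, in the manner of [20]. Let $B\ge0$ be a fixed point of $F$, and let $\lambda$ be the largest number in $[0,1]$ with $\lambda B\le B_\delta$. Then
$$
\lambda B=\lambda F(B)\le F(\lambda B)\le B_\delta-\eta_\delta I,
$$
which forces $\lambda=1$. Letting $\delta\to0$ yields $B\le CB^*$.

Thus $B'=(CB^*-B)/(C-1)\ge0$ and $B^*=C^{-1}B+(1-C^{-1})B'$. Concavity gives $F(B')\le B'$. By (9), $B'\ge B^*$, which means $B\le B^*$. Since (9) also gives $B\ge B^*$, we have $B=B^*$.

If $Q=\Phi_0(Q)$, then $T^{1/2}QT^{1/2}$ is a fixed point of $F$, so $Q=\Lambda(T^{1/2}f(B^*)T^{1/2})=Q^*$. In particular, the decreasing limit of $\Phi_0^r(I)$ is $Q^*$.

**Step 5: the case $\mathcal I=\infty$.**

Here $f_\varepsilon(x)\ge A_\varepsilon x$ on $[0,\bar t\,]$, with $A_\varepsilon\to\infty$ as $\varepsilon\to0$. Let $\Pi_r$ project onto the polynomials of degree at most $r$. If $\Pi_r/2\le Q\le I$, then
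$$
\Phi_\varepsilon(Q)\ge ee^*+\psi\big(\tfrac12A_\varepsilon PT\Pi_rTP\big)\ge(1-o(1))\Pi_{r+1}.
$$
By induction, $\Phi_\varepsilon^r(ee^*)\ge(1-o(1))\Pi_r$ for each $r$. Hence $Q^*\ge\Pi_r$. Polynomials are dense in $\mathcal K$, so $Q^*=I$.

**Step 6: strict monotonicity of $\mathcal R$.**

Let $\mu$ not be a point mass, and let $ee^*\le Q\le Q'\le I$, so that $Qe=Q'e=e$. We claim that
$$
(Q'-Q)[p]>0\ \text{ for all nonzero }p\perp e\quad\Longrightarrow\quad\mathcal R(Q')<\mathcal R(Q). \tag{11}
$$
Suppose that the two values are equal. Then $y=(I+T^{1/2}QT^{1/2})^{-1}T^{1/2}e$ is unchanged when $Q$ is replaced by $Q'$. So $x=T^{1/2}y$ satisfies $(Q'-Q)[x]=0$, and $x=\lambda e$ for a scalar $\lambda$. The equation $x+TQx=Te$ becomes $\lambda e=(1-\lambda)Te$. This makes $e$ an eigenvector of $T$, a contradiction.

If $\mathcal I<\infty$, then $I-Q^*$ is positive definite on $e^\perp$ by (3). Taking $Q'=I$ in (11) gives $\rho_{\min}<\rho^*$. ∎

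## Appendix B. Proof of Theorem 2

Condition on the textures, take $\sigma=1$, and fix $\ell$. Write $d=\tau+\varepsilon$ and $\vartheta=\tau/d$.

**Step 1: Gaussian reduction.**

Write $\mathbf o_j=\sqrt N\mathbf g_j/\|\mathbf g_j\|$ with $\mathbf g_j$ standard complex Gaussian. Chi-square tail bounds and $m=o(N)$ give, almost surely,
$$
\max_j\Big|\frac{\|\mathbf g_j\|^2}N-1\Big|\to0,\qquad\max_j\frac{\|\mathbf K_N^{1/2}\mathbf z_j\|^2}N\to0,\qquad\max_j\frac{|\hat\tau_j-\tau_j|}{\tau_j+\varepsilon}\to0. \tag{12}
$$
Let $\mathbf X_0$ have columns $(\mathbf K_N^{1/2}\mathbf z_j+\sqrt{\tau_j}\,\mathbf g_j)/\sqrt{n(\tau_j+\varepsilon)}$. Then
$$
\mathbf X_0=\mathbf K_N^{1/2}\mathbf A_1\mathbf D_1+\mathbf A_2\mathbf D_2,
$$
where the $\mathbf A_i$ are independent with i.i.d. $\mathcal{CN}(0,1/n)$ entries, and the $\mathbf D_i$ are bounded diagonal matrices.

The norms $\|\mathbf A_i\|$ are almost surely bounded, so $\|\mathbf X-\mathbf X_0\|\to0$. The weights in (5) may likewise be evaluated at $\tau_j$, with a uniform error $o(1)$. These statements survive rescaling the data by a factor $1+o(1)$, which covers an estimated $\sigma$.

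**Step 2: a limiting operator model.**

Let $\mathcal H=\bigoplus_{l\ge0}L^2(\nu^{\otimes l};\mathcal K)$ and $\mathcal G=L^2(\nu;\mathcal H)$, so that $\mathcal H=\mathcal K\oplus\mathcal G$. Put $\mathsf K=T\oplus0$ and $\mathsf a=e\oplus0$. Functions $\varphi(\tau)$ act on $\mathcal G$ by multiplication. Define $\mathsf A:\mathcal G\to\mathcal H$, $\mathsf B:\mathcal H\to\mathcal G$ and $\mathsf X$ by
$$
\mathsf Au=0\oplus\sqrt{c\vartheta}\,u,\qquad(\mathsf Bh)(\tau)=\Big(\frac{\mathsf K+\tau}d\Big)^{1/2}h,\qquad\mathsf X=\mathsf A+\mathsf B^* .
$$
Then $\mathsf A^*\mathsf a=0$ and $\mathsf A^*\mathsf K=0$. For every polynomial $\pi$,
$$
\mathsf B^*\varphi\mathsf B=\int\varphi(\tau)\frac{\mathsf K+\tau}d\,\nu(d\tau),\qquad\mathsf A^*\pi(\mathsf K)\mathsf A=c\,\pi(0)\,\vartheta. \tag{13}
$$

Call a *word* any well-defined product of $\mathbf X_0$, $\mathbf X_0^H$, $\mathbf K_N$ and matrices $\operatorname{diag}(\varphi(\tau_j))$, with $\varphi$ bounded and continuous. Let $\mathbf W$ be an $N\times N$ word, and let $\mathsf W$ be the same product in the model. We claim that
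$$
\mathbf a^H\mathbf W\mathbf a\to\langle\mathsf a,\mathsf W\mathsf a\rangle\quad\text{almost surely}. \tag{14}
$$

Wick's formula writes the expectation as a sum over pairings of the $p$ factors $\mathbf X_0$ with the $p$ factors $\mathbf X_0^H$. A pairing of genus $\gamma$ contributes finitely many terms. Each is $n^{-p}$ times $p-2\gamma$ traces of bounded matrices times one bounded factor $\mathbf a^H(\cdot)\mathbf a$. Only the noncrossing pairings, which have $\gamma=0$, survive.

A noncrossing pairing is evaluated by repeatedly removing an innermost pair, using
$$
\mathbb E\big[\mathbf X_0\operatorname{diag}(\varphi(\tau_j))\mathbf X_0^H\big]=\frac1n\sum_j\varphi(\tau_j)\frac{\mathbf K_N+\tau_j}{\tau_j+\varepsilon},
$$
$$
\mathbb E\big[\mathbf X_0^H\pi(\mathbf K_N)\mathbf X_0\big]=c_N\,\pi(0)\operatorname{diag}\Big(\frac{\tau_j}{\tau_j+\varepsilon}\Big)+O(m/n),
$$
where the error is in operator norm. These rules converge to (13).

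In the model, expand each $\mathsf X$ and $\mathsf X^*$. Give the $l$th summand of $\mathcal H$ level $2l$, and the corresponding summand of $\mathcal G$ level $2l+1$. Then $\mathsf A$ and $\mathsf B$ raise the level by one, and their adjoints lower it. Contributing terms are nonnegative paths from level zero to level zero. Such paths correspond bijectively to noncrossing pairings and are evaluated by (13). Since $\mathbf a^H\pi(\mathbf K_N)\mathbf a\to\langle\mathsf a,\pi(\mathsf K)\mathsf a\rangle$, the expectations in (14) converge to the stated limit.

The gradient of $\mathbf a^H\mathbf W\mathbf a$ in $(\mathbf A_1,\mathbf A_2)$ is bounded by a polynomial in $\|\mathbf A_1\|$ and $\|\mathbf A_2\|$. The Gaussian Poincaré inequality in $L^4$ bounds its fourth central moment by $O(n^{-2})$. Borel–Cantelli proves (14).

**Step 3: the recursion in the model.**

By induction on $r$, each column of $\mathbf E_r$, $\mathbf Y_r$, $\mathbf R_r$ and $\mathbf Z_r$ is, up to $o(1)$ in norm, a fixed linear combination of words applied to $\mathbf a$. Indeed, the coefficients in (5) depend continuously on earlier inner products, which converge by (14). The induction needs the limit of $\mathbf Z_r^H\mathbf Z_r$ to be invertible, and this is verified below. It thus suffices to run (5) in the model.

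We show that $\mathsf Y_r=\mathsf B\mathsf E_r$. This holds for $r=0$ because $\mathsf A^*\mathsf a=0$. Assume it for $r$, and drop the index. By (13), $G=\mathsf E^*\mathsf K\mathsf E$ and
$$
\mathsf B^*\mathsf R=\mathsf K\mathsf EW+\mathsf E\int\vartheta\,(G+d)^{-1}\nu(d\tau),\qquad W:=\int d^{-1}(G+d)^{-1}\nu(d\tau).
$$
Therefore $\mathsf Z=(I-\mathsf a\mathsf a^*)\mathsf K\mathsf EW+\mathsf A\mathsf R$. It follows that $\mathsf A^*\mathsf Z=c\vartheta\mathsf R$. Hence $\mathsf X^*\mathsf Z-c\vartheta\mathsf R=\mathsf B\mathsf Z$, which gives the claim for $r+1$.

Let $C_r$ be the $\mathcal K$-component of $\mathsf E_r$, and put $Q^{(r)}=C_rC_r^*$. Then $G=C_r^*TC_r$, and the $\mathcal K$-component of $\mathsf Z$ is $M=PTC_rW$. Moreover,
$$
\mathsf Z^*\mathsf Z=M^*M+\Sigma,\qquad\Sigma=c\int\vartheta\,d^{-1}(G+\tau)(G+d)^{-2}\nu(d\tau).
$$
Since $\nu\ne\delta_0$, we have $0<\Sigma\le cW$. This proves the required invertibility, and also
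$$
Q^{(r+1)}=ee^*+\psi(M\Sigma^{-1}M^*)\ge ee^*+\psi\big(c^{-1}PTC_rWC_r^*TP\big)=\Phi_\varepsilon(Q^{(r)}).
$$
The last equality uses $T^{1/2}C_r(G+d)^{-1}C_r^*T^{1/2}=B(B+d)^{-1}$ for $B=T^{1/2}Q^{(r)}T^{1/2}$.

Thus $Q^{(\ell)}\ge Q_\ell$. By (4) and (6),
$$
\rho(\hat{\mathbf h}_\ell)\to\mathcal R(Q^{(\ell)})\le\mathcal R(Q_\ell).
$$

**Step 4: selection of $\ell$.**

The snapshots outside $\mathcal J$ still satisfy Assumption 1. By Hoeffding's inequality for sampling without replacement, the average of $(1+\tau_j)^{-1}$ over $\mathcal J$ is almost surely bounded away from zero for large $n$.

Condition also on $\mathcal J$ and on the other snapshots. For a fixed unit vector $\mathbf h$, the variables $|\mathbf h^H\mathbf x_j|^2/(1+\tau_j)$, $j\in\mathcal J$, are independent and uniformly subexponential. Their means are $(\mathbf h^H\mathbf K_N\mathbf h+\tau_j)/(1+\tau_j)$. Bernstein's inequality, a union bound over the candidates and (12) give
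$$
\max_\ell\frac{|\hat\rho(\hat{\mathbf h}_\ell)-\rho(\hat{\mathbf h}_\ell)|}{\|\hat{\mathbf h}_\ell\|^2}\to0\quad\text{almost surely}.
$$
As $\rho(\mathbf h)\ge\|\mathbf h\|^2$, we obtain $\rho(\hat{\mathbf h})\le(1+o(1))\min_\ell\rho(\hat{\mathbf h}_\ell)$. Finally, $\mathcal R(Q_\ell)\downarrow\rho^*$. ∎

## Appendix C. Proof of Theorem 3

If $\mathcal I=\infty$, then $\rho^*=\rho_{\min}$, and the oracle bound proves the claim. Assume $\mathcal I<\infty$ and $\sigma=1$. It suffices to prove the claim along a further subsequence of any given subsequence.

**Step 1: revealing all but $L$ directions.**

Choose $m'\ge m+1$ with $m'\to\infty$ and $m'=o(N)$. Tridiagonalize $\mathbf K_N$ on an $m'$-dimensional subspace containing $\mathbf a$ and its range. This writes the rotated covariance as $\mathbf VT_N\mathbf V^H$. Here $T_N$ is deterministic and tridiagonal, and $\mathbf V$ is uniform among the $N\times m'$ isometries with first column $\mathbf a$.

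Extend $T_N$ by zero to $\ell^2$, and call the first basis vector $e$. Along a subsequence, $T_N$ converges entrywise, and hence strongly, to an operator $T_\infty$. Its spectral measure at $e$ is $\mu$, so its restriction to the cyclic subspace of $e$ is a copy of $T$.

Fix $L$, and let $P_L$ project onto coordinates $2,\dots,L+1$. Reveal all the other columns of $\mathbf V$. In coordinates of their orthogonal complement, the hidden columns form a uniform $M\times L$ isometry $\mathbf U$, where $M=N-m'+L$.

Write the source part of snapshot $j$ as $\mathbf V\boldsymbol\xi_j$ with $\boldsymbol\xi_j\sim\mathcal{CN}(0,T_N)$. Let $\boldsymbol\zeta_j\in\mathbb C^L$ be its hidden coordinates and $\boldsymbol\xi'_j$ the others. The snapshot is equivalent to the pair
$$
\mathbf y_j=\boldsymbol\xi'_j+\sqrt{\tau_j}\,\mathbf g_j',\qquad\mathbf x_j'=\mathbf U\boldsymbol\zeta_j+\sqrt{\tau_j}\,\mathbf g_j'',
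$$
with independent standard Gaussian noises. Let $\boldsymbol\Xi$ be the $n\times L$ matrix with rows $\boldsymbol\zeta_j^H/\sqrt{M\tau_j}$. Since $\mathcal I<\infty$, we have $\mathbb E\|\boldsymbol\Xi\|_F^2=O(1)$.

Draw $J$ uniformly from $\{0,\dots,\lceil\log N\rceil-1\}$. Reveal $J$ and $J$ *looks*, each equal to $(\mathbf U,\boldsymbol\Xi)$ plus fresh standard Gaussian noise. Let $\mathcal D$ consist of all observations, including the textures and any randomization. A hat denotes conditional expectation given $\mathcal D$. Put
$$
\bar Q_N=\mathbb E[\hat{\mathbf V}^H\hat{\mathbf V}]=I-P_L+\mathbb E[\hat{\mathbf U}^H\hat{\mathbf U}],\qquad\Gamma_N=\mathbb E[\hat{\boldsymbol\Xi}^H\hat{\boldsymbol\Xi}],
$$
where $L\times L$ matrices act on the range of $P_L$.

**Step 2: three facts.**

*(a) Let $\mathbf S$ be $\mathbf U$ or $\boldsymbol\Xi$. Let $\mathcal F\subset\mathcal D$ be obtained by deleting fixed coordinates of the data and of each look, while keeping $J$ and all looks at $\mathbf S$. Then $\mathbb E\|\operatorname{Cov}(\operatorname{vec}\mathbf S\mid\mathcal F)\|_F\to0$.*

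Let $\Sigma_l$ be this covariance when $J=l$. The best linear update from one more look gives
$$
\mathbb E\operatorname{tr}\Sigma_l-\mathbb E\operatorname{tr}\Sigma_{l+1}\ge\mathbb E\operatorname{tr}\big(\Sigma_l^2(I+\Sigma_l)^{-1}\big)\ge\mathbb E\frac{\|\Sigma_l\|_F^2}{1+\operatorname{tr}\Sigma_l}.
$$
Summing over $l$ and applying Cauchy–Schwarz yields $\mathbb E\|\Sigma_J\|_F=O((\log N)^{-1/2})$.

*(b) In the setting of (a), let $(\mathbf w,\mathbf y)$ be independent of $(\mathbf S,\mathcal F)$, with $\mathbf w\in\mathbb C^L$ tight. Let $\mathbf g$ be fresh standard Gaussian noise. Replacing $\mathbf S$ by $\mathbb E[\mathbf S\mid\mathcal F]$ changes the law of $(\mathbf w,\mathbf y,\mathcal F,\mathbf S\mathbf w+\mathbf g)$ by $o(1)$ in total variation.*

Condition on $(\mathbf w,\mathbf y,\mathcal F)$, and let $\mathbf d,\mathbf d'$ be independent copies of $(\mathbf S-\mathbb E[\mathbf S\mid\mathcal F])\mathbf w$. The likelihood ratio of $\mathbf d+\mathbf g$ to $\mathbf g$ is $\mathbb E_{\mathbf d}\exp(2\Re\,\mathbf d^H\mathbf g-\|\mathbf d\|^2)$. The part with $\|\mathbf d\|\le A$ has variance
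$$
\mathbb E\big[\big(\exp(2\Re\,\mathbf d^H\mathbf d')-1\big)1_{\|\mathbf d\|,\|\mathbf d'\|\le A}\big]\le2\exp(2A^2)\,\|\operatorname{Cov}\mathbf d\|_F .
$$
Since $\|\operatorname{Cov}\mathbf d\|_F\le\|\mathbf w\|^2\|\Sigma_J\|_F$, this tends to zero in probability. The truncation adds at most $2\mathbb P(\|\mathbf d\|>A)$ to the $L^1$ distance of the ratio from $1$. As $\|\mathbf d\|$ is tight, letting $N\to\infty$ and then $A\to\infty$ proves (b).

*(c) Suppose the joint law of $\mathbf w\in\mathbb C^L$ and the data changes by $o(1)$ in total variation, with $\|\mathbf w\|^2$ uniformly integrable under both laws. Then the second moment matrix of the posterior mean of $\mathbf w$ changes by $o(1)$.*

Conditional expectation contracts $L^2$, so truncation reduces the claim to bounded $\mathbf w$. For a bounded scalar $w$, the second moment is $\sup_\varphi\mathbb E[2\Re(\bar\varphi w)-|\varphi|^2]$ over uniformly bounded functions $\varphi$ of the data. This is continuous in total variation. Apply it to linear functionals of $\mathbf w$.

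**Step 3: removing one snapshot.**

Condition on $\tau_1=\tau$. Obtain $\mathcal F$ by deleting $\tau_1$, $\mathbf y_1$, $\mathbf x'_1$ and the first row of each look at $\boldsymbol\Xi$. The deleted rows have signal energy $J\|\boldsymbol\zeta_1\|^2/(M\tau)\to0$, so they may be replaced by pure noise at a cost $o(1)$ in total variation. By (b), we may also replace $\mathbf U$ in $\mathbf x_1'$ by $\mathbf U'=\mathbb E[\mathbf U\mid\mathcal F]$.

Given $\mathcal F$, the resulting observation of $\boldsymbol\xi_1$ is linear and Gaussian, with Gram matrix $Q'=I-P_L+\mathbf U'^H\mathbf U'$. The second moment of its posterior mean is
$$
T_N^{1/2}\,\psi\big(T_N^{1/2}Q'T_N^{1/2}/\tau\big)\,T_N^{1/2}.
$$
This expression is increasing and concave in $Q'$. Also $\mathbb EQ'\le\bar Q_N$, because $\mathcal F\subset\mathcal D$.

By exchangeability, $\Gamma_N=(n/M)\,\mathbb E[\tau_1^{-1}\hat{\boldsymbol\zeta}_1\hat{\boldsymbol\zeta}_1^H]$. Apply (c) and Jensen's inequality for each $\tau$. The errors are bounded by $\bar t$, so dominated convergence against $\tau^{-1}\nu(d\tau)$ gives
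$$
\Gamma_N\le P_LT_N^{1/2}f_0\big(T_N^{1/2}\bar Q_NT_N^{1/2}\big)T_N^{1/2}P_L+o(1). \tag{15}
$$

**Step 4: removing one row of $\mathbf U$.**

Let $\mathbf u$ be the first row of $\mathbf U$, and put $\mathbf w=\sqrt M\mathbf u^H$. After conjugation and division by $\sqrt{\tau_j}$, the first coordinates of the $\mathbf x'_j$ form the vector $\boldsymbol\Xi\mathbf w+\mathbf g$. Obtain $\mathcal F$ by deleting these coordinates and the first row of each look at $\mathbf U$. The deleted rows have signal energy $J\|\mathbf u\|^2\to0$ and may again be replaced by pure noise.

The other rows of $\mathbf U$ equal $\tilde{\mathbf U}(I-\mathbf u^H\mathbf u)^{1/2}$, where $\tilde{\mathbf U}$ is a uniform isometry independent of $\mathbf u$. Replacing them by $\tilde{\mathbf U}$ shifts the conditional Gaussian means in $\mathcal F$. In units of the noise variance, the squared norm of the shift is at most
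$$
\|\mathbf u\|^4\big(M\|\boldsymbol\Xi\|_F^2+JL\big),
$$
which has expectation $O(1/M)$.

The density of $\mathbf w$ is proportional to $(1-\|\mathbf w\|^2/M)_+^{M-L-1}$. So $\mathbf w$ converges to $\mathcal{CN}(0,I)$ in total variation and has bounded fourth moments. It follows that the law of $(\mathbf w,\boldsymbol\Xi,\mathcal F)$ is within $o(1)$ of the product of $\mathcal{CN}(0,I)$ and the law of $(\boldsymbol\Xi,\mathcal F)$.

Under this product law, (b) replaces $\boldsymbol\Xi$ by $\boldsymbol\Xi'=\mathbb E[\boldsymbol\Xi\mid\mathcal F]$. The posterior mean of $\mathbf w$ then has conditional second moment $\psi(\boldsymbol\Xi'^H\boldsymbol\Xi')$. Moreover, $\mathbb E[\boldsymbol\Xi'^H\boldsymbol\Xi']\le\Gamma_N$. Exchangeability of the rows, (c) and Jensen's inequality give
$$
\mathbb E[\hat{\mathbf U}^H\hat{\mathbf U}]=\mathbb E[\hat{\mathbf w}\hat{\mathbf w}^H]\le\psi(\Gamma_N)+o(1). \tag{16}
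$$

**Step 5: passing to the limit.**

Let $\Phi_{N,L}$ be $\Phi_0$ with $(T,P,ee^*)$ replaced by $(T_N,P_L,I-P_L)$. Let $\mathcal R_N$ be $\mathcal R$ with $T$ replaced by $T_N$. By polynomial approximation, these maps are norm continuous on bounded sets, uniformly in the dimension.

Equations (15) and (16) give $\bar Q_N\le\Phi_{N,L}(\bar Q_N)+o(1)$. Since $\bar Q_N\le I$, iteration yields, for each fixed $r$,
$$
\mathcal R_N(\bar Q_N)\ge\mathcal R_N\big(\Phi_{N,L}^r(I)\big)-o(1).
$$
Let $N\to\infty$ and then $L\to\infty$. We have $T_N\to T_\infty$ and $P_L\to I-ee^*$ strongly, and the cyclic subspace of $e$ reduces both limits. The right side therefore tends to $\mathcal R(\Phi_0^r(I))$. By Theorem 1, this tends to $\rho^*$ as $r\to\infty$. Hence there are $\eta_L\ge0$ with $\eta_L\to0$ and
$$
\liminf_N\mathcal R_N(\bar Q_N)\ge\rho^*-\eta_L. \tag{17}
$$

**Step 6: from the posterior to the output power.**

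By (4), the minimum of $\|\mathbf h\|^2+T_N[\hat{\mathbf V}^H\mathbf h]$ over beamformers is
$$
\varrho_N:=\mathcal R_N(\hat{\mathbf V}^H\hat{\mathbf V})\le1+\bar t .
$$
Convexity gives $\mathbb E\varrho_N\ge\mathcal R_N(\bar Q_N)$.

Replacing a beamformer by $\mathbf a$ whenever $\|\mathbf h\|^2>1+\bar t$ only lowers its power, so we may assume $\|\mathbf h\|^2\le1+\bar t$. For such a $\mathcal D$-measurable $\mathbf h$, fact (a) gives $\mathbb E\|(\mathbf V-\hat{\mathbf V})^H\mathbf h\|^2\to0$. Every beamformer thus satisfies
$$
\rho(\mathbf h)\ge\varrho_N-o_{\mathbb P}(1). \tag{18}
$$

Apply (18) to Algorithm 1. Theorem 2, used conditionally on $\mathbf O$, shows that $\mathbb E(\varrho_N-\rho^*)_+\to0$. Together with (17), this gives $\limsup\mathbb E(\rho^*-\varrho_N)_+\le\eta_L$. Now (18) and Markov's inequality yield
$$
\limsup_N\mathbb P\big(\rho(\mathbf h_N)\le\rho^*-\delta\big)\le2\eta_L/\delta .
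$$
The left side does not depend on $L$, so it is zero. ∎

## Appendix D. Proof of Theorem 4

**Step 1: Maronna's overlaps satisfy (7).**

In the notation of [1, 4], let $\delta_i$ be the value of $\delta(\cdot)$ at the limit of the $i$th sample eigenvalue. Put
$$
\omega(\tau)=-\frac{\delta_i\,v(\tau\gamma)}{1+\delta_i\,\tau v(\tau\gamma)}.
$$
For a simple spike above the threshold, [4, Theorem 2] gives
$$
t_i\int\omega\,d\nu=c,\qquad s_i=\frac{\int\omega\,d\nu}{\int\omega(1+\tau\omega)\,d\nu}\Big(1-\frac1c\int\tau^2\omega^2\,d\nu\Big)>0 .
$$
Rearranging gives $c(1-s_i)=\int\omega^2\tau(\tau+s_it_i)\,d\nu$, so $s_i<1$. If the integral in (7) is infinite, then (7) holds. Otherwise, Cauchy–Schwarz gives
$$
\frac{c^2}{t_i^2}=\Big(\int\omega\,d\nu\Big)^2\le c(1-s_i)\int\frac{\nu(d\tau)}{\tau(\tau+s_it_i)},
$$
which is (7).

**Step 2: the infimum of (2).**

Discard the indices with $k_i=0$, which do not enter (2). Identify $\mathcal K$ with $\mathbb C^m$, so that $T=\operatorname{diag}(t_i)$ and $e=(\sqrt{k_i})_i$. Put $S=\operatorname{diag}(s_i)$ and $Y_0=S(I-S)^{-1}$.

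In $\mathcal K\oplus\mathcal K$, let $u_i=\sqrt{s_i}\,\epsilon_i\oplus\sqrt{1-s_i}\,\epsilon_i$, where the $\epsilon_i$ are the coordinate vectors. Let $\mathcal U$ be the span of $e\oplus0$ and the $u_i$, and let $C:\mathcal U\to\mathcal K$ take the first component. Direct expansion shows that
$$
\bar\rho(\mathbf w)=\frac{\|h\|^2+T[Ch]}{|\langle e,Ch\rangle|^2},\qquad h=e\oplus0+\sum_iw_i\sqrt{s_ik_i}\,u_i .
$$
Multiples of these vectors are dense in the real part of $\mathcal U$, which contains the minimizer in (4). Hence $\inf\bar\rho=\mathcal R(CC^*)$.

The value $CC^*[x]$ is the squared distance from $x\oplus0$ to
$$
\mathcal U^\perp=\{p\oplus(-Y_0^{1/2}p):p\perp e\}.
$$
By (3), $CC^*=\Lambda(Y_0)$.

**Step 3: strict inequality.**

If $\mathcal I=\infty$, apply (11) to $\Lambda(Y_0)$ and $Q^*=I$.

Suppose that $\mathcal I<\infty$, and use the notation of Appendix A. Condition (7) says that $t_i>t_c$ and $s_i\le q(t_i)$. By monotonicity, it suffices to treat $S=q(T)$. Step 2 of Appendix A then gives
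$$
Y_0=Tf(b(T))\le T^{1/2}f(B^*)T^{1/2}=:Y_1,\qquad Q^*=\Lambda(Y_1).
$$

Let $\mathcal N=\{p\perp e:(Y_1-Y_0)p=0\}$, and take $p\in\mathcal N$. Since $f(x)=c^{-1}\int\big(\tau^{-1}-(\tau+x)^{-1}\big)\nu(d\tau)$, the ordered resolvents $(\tau+B^*)^{-1}$ and $(\tau+b(T))^{-1}$ agree on $T^{1/2}p$ for $\nu$-almost every $\tau$. Therefore
$$
\big(B^*-b(T)\big)\big(\tau+b(T)\big)^{-1}T^{1/2}p=0 .
$$
Integrate against $\nu(d\tau)/(c\tau)$, and use $g(b(T))=T^{-2}(I-S)^{-1}$. This gives $Q^*[x]=S[x]$ for $x=T^{-1}(I-S)^{-1}p$. Equivalently,
$$
\min_{p'\perp e}\big(\|x-p'\|^2+Y_1[p']\big)=\min_{p'\in\mathcal K}\big(\|x-p'\|^2+Y_0[p']\big).
$$
The unique minimizer on the right is $(I-S)x=T^{-1}p$. Equality forces it to be the minimizer on the left and to lie in $\mathcal N$.

Thus $\mathcal N$ is invariant under $T^{-1}$. The $t_i$ are distinct, so any nonzero invariant subspace contains a coordinate vector. No coordinate vector is orthogonal to $e$, and so $\mathcal N=\{0\}$. It follows that $Q^*-\Lambda(Y_0)$ is positive definite on $e^\perp$, and (11) gives $\rho^*<\inf\bar\rho$. ∎
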